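# Small Bets, Market Selection, and When the Wisest Crowd Wins

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether repeated betting hands a prediction market to the group of traders whose prices are most accurate. Finitely many traders with fixed strategies bet on independent draws of an event. We assume that stakes are small, that strategies are regular (in particular, demand slopes downward), and that some distribution of wealth would price the event correctly. Under these assumptions we derive an equation for market selection that is valid over an infinite horizon.

For binary events, the equation implies that the market is as accurate in the long run, to leading order in the stakes, as the best market that any subset of its traders could form. The same holds for more outcomes if all traders use fractional Kelly betting, or if all have constant relative risk aversion (CRRA). It can fail when these two families meet. With three outcomes, entry can multiply the long-run error by an arbitrarily large factor. With four, time-averaged wealth can fail to converge. With $2m+1$ outcomes, wealth shares can approximate the replicator dynamics of any given $m$-strategy game over any given horizon.

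## Introduction

A prediction market that runs for many periods chooses its own participants. Traders who win gain influence over the price, and traders who lose give it up. Much of the case for trusting such markets rests on the idea that this choice is a good one.

For Kelly bettors it is good in a precise sense: wealth passes to the most accurate individual. Kets, Pennock, Sethi, and Shah (2014), henceforth KPSS, found in simulations that smaller bets produce something better. Several traders survive, and together they price the event more accurately than any of them could alone. KPSS conjectured that for two fractional Kelly traders the expected price tends to the truth as stakes shrink. They also asked how the outcome depends on the number of traders and on the mix of strategies.

With many traders a new question arises. Many different groups can support a price close to the truth, and some do so with far less noise than others. Does the market find the best group?

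We answer this question for small stakes and regular strategies, assuming that some distribution of wealth supports the correct price. Theorem 1 gives the law that governs selection in every such market. A group earns money from fluctuations of the price around the truth, and it pays for the risk that its members carry. The law has two opposite consequences.

For a binary event the price can fluctuate in only one direction, and the group that can live on the smallest fluctuations wins. To leading order in the stakes, the market therefore matches the most accurate of all its sub-markets, and entry does no harm (Theorem 2). Barring ties and exactly correct beliefs, exactly two traders survive, and a formula identifies them. This covers all regular strategies in the class of KPSS. The conclusion about accuracy extends to any number of outcomes if all traders are fractional Kelly bettors, or if all are CRRA bettors.

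These two families behave almost identically in the binary simulations of KPSS. Yet with more outcomes they profit from different fluctuations, and selection between them need not improve accuracy. Using only these families, we construct three kinds of markets:

- With three outcomes, entrants displace the incumbents and raise the long-run error by an arbitrarily large factor (Theorem 3).
- With $2m+1$ outcomes, wealth shares approximate, with high probability and over a prescribed horizon, the replicator dynamics of an arbitrary $m$-strategy game (Theorem 4).
- With four outcomes and suitable initial wealth, time averages of wealth and of individual prices' squared errors fail to converge, with high probability (Theorem 5).

The study of selection among individuals goes back to Kelly (1956), Blume and Easley (1992; 2006), and Sandroni (2000). Beygelzimer, Langford, and Pennock (2012) analyzed prediction markets of Kelly and fractional Kelly bettors. For two traders, Bottazzi and Giachini obtained survival criteria (2019a; 2019b) and a diffusion approximation of the price (2017). Dindo and Massari (2020) proved that when traders blend their beliefs with market prices, prices can beat every individual belief and approach the truth as the weight on the market grows. A market with a common Kelly fraction runs the Soft-Bayes algorithm, whose regret bound (Orseau, Lattimore, and Legg 2017) already gives an error of the order of the stake. To our knowledge, this literature does not determine which group survives among many traders with general strategies, or compare that group with its rivals.

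Several ideas come from other fields. Noise-induced drift along a set of equilibria has been analyzed on finite rescaled horizons by Katzenberger (1991) and by Li, Wang, and Arora (2022). Survival is an infinite-horizon question, and it requires estimates that hold as traders' wealth approaches zero. Ecologists know that variance can act as a resource (Levins 1979), that a single resource goes to the species that needs least of it (Tilman 1982), and that several resources permit oscillations (Huisman and Weissing 1999). Relative entropy is a standard Lyapunov function for selection dynamics (Hofbauer and Sigmund 1998). The mechanism behind Theorem 5 is that of Gaunersdorfer and Hofbauer (1995).

## Preliminaries

There are $n$ traders and $K\ge2$ outcomes. In each period an outcome is drawn independently from a distribution $p^*$ with full support. Wealth after $t$ periods is a probability vector $w^t$, with $w_i^0>0$ for all $i$. A price $p$ is a probability vector on the outcomes.

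A parameter $\varepsilon>0$ sets the size of the stakes. The *strategy* of trader $i$ assigns to each price a vector $z_i^\varepsilon(p)\in\mathbb R^K$ that satisfies the budget constraint $\sum_k p(k)z_i^\varepsilon(p)(k)=0$. If outcome $k$ occurs, her wealth is multiplied by $1+\varepsilon z_i^\varepsilon(p)(k)$. In each period the price clears the market: $\sum_i w_iz_i^\varepsilon(p)=0$.

We treat vectors in $\mathbb R^K$ as random variables under $p^*$, so products and quotients are taken componentwise. Let $U=\{u:\mathbb Eu=0\}$, with inner product $\langle u,u'\rangle=\mathbb E[uu']$. The *mispricing* is $u=p/p^*-1\in U$. Its squared norm is the chi-squared divergence, which near $p^*$ is asymptotic to twice the Kullback–Leibler divergence. Let $u_t$ be the mispricing at wealth $w^t$. The *error* of the market is
$$\mathrm{Err}_T=\frac1T\sum_{t<T}|u_t|^2 .$$

We call the market *regular* if the following conditions hold on a compact set $\mathcal P$ of strictly positive prices that contains a neighborhood of $p^*$.

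1. For all $w$ and all small $\varepsilon$, a clearing price in $\mathcal P$ exists and is used. If there are several, a measurable selection is fixed.
2. $z_i^\varepsilon=z_i+O(\varepsilon)$ uniformly on $\mathcal P$, with $z_i$ continuous. We write $s_i=z_i(p^*)\in U$ and $h_i=|s_i|^2$.
3. $\mathbb E[u(z_i(p)-s_i)]<0$ for $p\ne p^*$, i.e., demand shifts away from outcomes that become more expensive.
4. $z_i$ is differentiable at $p^*$, and $z_i(p)-\mathbb Ez_i(p)=s_i-A_iu+o(|u|)$ for a symmetric positive definite operator $A_i$ on $U$.

**Binary strategies.** Identify $p$ with the price of the event $X=1$, where $X\in\{0,1\}$. In the class of KPSS, scaled by $\varepsilon$, trader $i$ stakes a fraction $\varepsilon b_i(p)$ of her wealth. The function $b_i$ vanishes only at her belief $p_i\in(0,1)$, and it weakly increases as $p$ moves away from $p_i$. Then $z_i=d_i(p)(X-p)$, where $d_i=b_i/p$ below $p_i$ and $d_i=-b_i/(1-p)$ above it.

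The demand $d_i$ is strictly decreasing. The market is thus regular whenever each $d_i$ is continuous and has a negative derivative at $p^*$. With $\sigma^2=p^*(1-p^*)$, we have $h_i=\sigma^2d_i(p^*)^2$ and $A_i=\sigma^2|d_i'(p^*)|$.

**Fractional Kelly and CRRA strategies.** Fix a belief $q$ with full support and a *coefficient* $c>0$. A Kelly trader with fraction $\varepsilon c$ has $z^\varepsilon=c(q/p-1)$. A CRRA trader with relative risk aversion $1/(\varepsilon c)$ has a gross return proportional to $(q/p)^{\varepsilon c}$, so her $z$ equals $c\log(q/p)$ up to an additive constant. Define the symmetric operator $M_x$ by $\langle u,M_xu\rangle=\mathbb E[xu^2]$. Then
$$\begin{aligned}\text{Kelly:}\quad&s=c(q/p^*-1),&&A=cI+M_s,\\ \text{CRRA:}\quad&s=c\big(\log(q/p^*)-\mathbb E\log(q/p^*)\big),&&A=cI.\end{aligned}\tag{1}$$

Any market of such traders is regular. The expression in condition 3 equals $-c\,\mathbb E[(q/p^*)u^2/(1+u)]$ for Kelly and $-c\,\mathbb E[u\log(1+u)]$ for CRRA. For condition 1, clearing is the first-order condition for maximizing
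$$\sum_{\text{Kelly}}w_i\varepsilon c_i\sum_kq_i(k)\log p(k)+\sum_{\text{CRRA}}\frac{w_i}{1-\varepsilon c_i}\log\sum_kp(k)^{1-\varepsilon c_i}q_i(k)^{\varepsilon c_i}.$$
For small $\varepsilon$ this function is strictly concave and has an interior maximizer. The maximizer satisfies $p(k)/p(l)\ge\min_iq_i(k)/q_i(l)$, since otherwise every trader would earn more on $k$ than on $l$.

**Balance.** Let $N=\{\alpha\in\mathbb R^n:\sum_i\alpha_is_i=0\}$. A wealth distribution is *balanced* if it lies in $N$, so that the limiting demands clear at the true probabilities. Let $W$ be the set of balanced distributions. We assume throughout that the market is regular and that $W\neq\emptyset$. For binary strategies, the latter means $\min_ip_i\le p^*\le\max_ip_i$.

**Limits.** Time goes to infinity before stakes go to zero. We write $Y_T\rightsquigarrow \ell$ if, for every $\gamma>0$, all sufficiently small $\varepsilon$, and every initial wealth, $\limsup_T|Y_T-\ell|\le\gamma$ almost surely.

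A process $Z_T$ is *negligible* if for every $\gamma>0$ the following holds for all sufficiently small $\varepsilon$. The random variable
$$\sup_{T\ge0}\big(|Z_T|-\gamma\varepsilon^2T\big)$$
is almost surely finite for every initial wealth, and it is at most $\gamma$ with probability at least $1-\gamma$ for every balanced initial wealth. In particular, $Z_T/(\varepsilon^2T)\rightsquigarrow0$. We write $Z_T\approx Z_T'$ when the difference is negligible.

## Theoretical Results

We first derive the law of selection, and then identify markets in which it maximizes accuracy. The letters $C$ and $\kappa$ denote positive constants that do not depend on $\varepsilon$, $T$, or wealth.

### The Selection Equation

For a wealth distribution $w$, let
$$y=\sum_iw_is_i,\qquad A=\sum_iw_iA_i,\qquad B=\sum_iw_i\,s_i\otimes s_i,$$
where $(s\otimes s)u=\langle s,u\rangle s$. For $\delta>0$, define a linear map on symmetric operators by
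$$\mathcal L_\delta(Y)=AY(B+\delta A)+(B+\delta A)YA.$$
This map is self-adjoint for the trace inner product. It determines the covariance of the mispricing, as Theorem 1 will show.

**Proposition 1.** *Let $A$ be positive definite and $B$ positive semidefinite. Then $\mathcal L_\delta$ is invertible, and $V_\delta=\mathcal L_\delta^{-1}(B^2)$ equals $V+O(\delta)$, locally uniformly in $(A,B)$. The limit $V$ is positive semidefinite, continuous in $(A,B)$, and homogeneous of degree one in $B$. Moreover:*

1. *$\operatorname{tr}(AV)=\frac12\operatorname{tr}B$.*
2. *If $A=I$, then $V=B/2$.*
3. *If $B=s\otimes s\neq0$ and $g=A^{-1}s$, then $\operatorname{tr}V=|s|^2|g|^2/(2\langle g,Ag\rangle)$.*

*Proof.* Work in an orthonormal eigenbasis of $\tilde B=A^{-1/2}BA^{-1/2}$, with eigenvalues $b_k\ge0$. The equation $\mathcal L_\delta(Y)=Q$ reads
$$(b_k+b_l+2\delta)\,(A^{1/2}YA^{1/2})_{kl}=(A^{-1/2}QA^{-1/2})_{kl}.\tag{2}$$
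Hence $A^{1/2}V_\delta A^{1/2}$ has entries $b_kb_lA_{kl}/(b_k+b_l+2\delta)$. This matrix is positive semidefinite, because it equals $\int_0^\infty e^{-x(\tilde B+\delta I)}\tilde BA\tilde Be^{-x(\tilde B+\delta I)}\,dx$.

Its entries lie within $\delta|A_{kl}|$ of $b_kb_lA_{kl}/(b_k+b_l)$, read as zero if $b_k=b_l=0$. This gives the convergence, and hence continuity. Homogeneity and parts 1 and 2 follow from the limiting formula. In part 3, the formula shows that $V$ is a multiple of $g\otimes g$, and part 1 fixes the multiple. □

Write $V(w)$ for this operator at wealth $w$. The *fitness* of trader $i$ is
$$F_i(w)=\operatorname{tr}\big(A_iV(w)\big)-h_i/2 .$$
The first term is her gain from trading against price fluctuations, and the second is the cost of her risk. By Proposition 1, $\sum_iw_iF_i(w)=0$.

Two lemmas prepare for the theorem. Let $\Delta$ denote a one-period increment, with expectations conditional on current wealth. A *remainder*, always written $r$, is a bounded function of $(w,\varepsilon)$ that is $o(|u|^2+\varepsilon)$ as $|u|+\varepsilon\to0$, uniformly in $w$.

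**Lemma 1.** *Uniformly in $w$, we have $z_i^\varepsilon=s_i+O(|u|+\varepsilon)$, and*
$$y=Au+o(|u|)+O(\varepsilon),\qquad |y|=O(|u|+\varepsilon),\qquad |u|=O(|y|+\varepsilon),\tag{3}$$
$$\mathbb Ez_i^\varepsilon=-\langle s_i,u\rangle+\langle u,A_iu\rangle+r,\tag{4}$$
$$\mathbb E\Delta\log w_i=\varepsilon\big(-\langle s_i,u\rangle+\langle u,A_iu\rangle-\varepsilon h_i/2+r\big),\tag{5}$$
$$\mathbb E[v\cdot\Delta\log w]\ge\kappa\varepsilon|u|^2-C\varepsilon^2\quad\text{for all }v\in W.\tag{6}$$
*For $\alpha$ in a bounded subset of $N$, we also have $\alpha\cdot\Delta\log w=O(\varepsilon(|u|+\varepsilon))$.*

*Proof.* Conditions 2 and 4 give the estimate for $z_i^\varepsilon$. Together with market clearing, they give the first two claims in (3).

The budget constraint says that $\mathbb Ez_i^\varepsilon=-\mathbb E[uz_i^\varepsilon]$, which yields (4). By conditions 3 and 4 and compactness, $-\mathbb E[u(z_i-s_i)]\ge\kappa|u|^2$ on $\mathcal P$. Thus
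$$\mathbb Ez_i^\varepsilon\ge-\langle s_i,u\rangle+\kappa|u|^2-C\varepsilon|u|.$$
Averaging with weights $w_i$ makes the left side zero, which proves the last claim in (3). The other statements follow from these estimates and $\log(1+\varepsilon z)=\varepsilon z-\varepsilon^2z^2/2+O(\varepsilon^3)$. □

For strictly positive $w$, we measure imbalance by
$$H(w)=\min_{v\in W}\mathrm{KL}(v\|w),$$
and we let $v(w)$ be the unique minimizer. By Pinsker's inequality, $|w-v(w)|$ and $|y|$ are $O(\sqrt H)$. Conversely, $y\to0$ forces $H\to0$. Indeed, along a subsequence $w$ converges to some $v\in W$, and then $H(w)\le\mathrm{KL}(v\|w)\to0$. The definition also gives
$$\Delta H\le-v(w)\cdot\Delta\log w,\qquad|\Delta H|\le C\varepsilon.\tag{7}$$

Let $\Theta_T=\sum_{t<T}(\varepsilon|u_t|^2+\varepsilon^2)$, and let $J_T(\delta)$ count the periods $t<T$ with $H(w^t)>\delta$.

**Lemma 2.** *The following processes are negligible:*

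1. *$\max(\Theta_T-C\varepsilon^2T,\,0)$, for a suitable $C$;*
2. *every martingale that starts at zero and has increments $O(\varepsilon(|u_t|+\varepsilon))$;*
3. *$H(w^T)$, and $\varepsilon J_T(\delta)$ for each $\delta>0$;*
4. *$\varepsilon\sum_{t<T}r(w^t,\varepsilon)$, for each remainder $r$.*

*Proof.* Let $Z$ be a martingale as in part 2. By Hoeffding's lemma, $\exp(\pm Z_T/\sqrt\varepsilon-C\Theta_T)$ are supermartingales for a suitable $C$. Ville's maximal inequality then provides a random variable $\xi\ge0$, with $\Pr(\xi>x)\le2e^{-x}$, such that
$$|Z_T|\le\sqrt\varepsilon\,(C\Theta_T+\xi)\quad\text{for all }T.\tag{8}$$

Take $v=v(w^0)$. Then $v\cdot\log(w^T/w^0)=H(w^0)-\mathrm{KL}(v\|w^T)\le H(w^0)$. Apply (6) to the drift of the left side and (8) to its martingale part. For small $\varepsilon$ this gives
$$\Theta_T\le C\big(\varepsilon^2T+H(w^0)+\sqrt\varepsilon\,\xi\big).$$
Since $H(w^0)=0$ for balanced initial wealth, part 1 follows. Substituting into (8) proves part 2.

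For part 3, choose a convex $C^2$ function $\psi$ that vanishes on $[0,\delta/2]$ and has slope one on $[\delta,\infty)$. Let $\varepsilon$ be small. If $H\le\delta/4$, then $\psi(H)$ does not change in the next period. If $H>\delta/4$, then $|y|$ is bounded away from zero, and by (3) so is $|u|$. In that case (6) and (7) give $\mathbb E\Delta H\le-\kappa_\delta\varepsilon$. In both cases, Taylor's theorem yields
$$\mathbb E\Delta\psi(H)\le-\kappa_\delta\varepsilon\mathbf 1\{H>\delta\}+C_\delta\varepsilon^2|u|^2,\qquad|\Delta\psi(H)|\le C_\delta\varepsilon|u|.$$
Summing over periods,
$$\psi(H(w^T))+\kappa_\delta\varepsilon J_T(\delta)\le\psi(H(w^0))+C_\delta\varepsilon\Theta_T+Z_T,$$
where $Z$ is as in part 2. The right side is negligible, and both terms on the left are nonnegative. Since $H\le\delta+\psi(H)$ and $\delta$ is arbitrary, part 3 follows.

For part 4, fix $\gamma>0$. By (3), there is a $\delta$ such that $|r|\le\gamma(|u|^2+\varepsilon)$ whenever $H\le\delta$ and $\varepsilon$ is small. The sum is then at most $\gamma\Theta_T+C\varepsilon J_T(\delta)$ in absolute value. Now apply parts 1 and 3. □

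**Theorem 1.** *In a regular market with $W\ne\emptyset$, the following statements hold.*

1. *For each $\delta>0$, the fraction of periods $t<T$ in which $w^t$ is farther than $\delta$ from $W$ is $\rightsquigarrow0$.*
2. *For every symmetric operator $Q$ on $U$,*
$$\varepsilon\sum_{t<T}\langle u_t,Qu_t\rangle\approx\varepsilon^2\sum_{t<T}\operatorname{tr}\big(QV(w^t)\big).$$
3. *For every $\alpha\in N$,*
$$\alpha\cdot\log w^T-\alpha\cdot\log w^0\approx\varepsilon^2\sum_{t<T}\alpha\cdot F(w^t).\tag{9}$$

*Proof.* Part 1 follows from Lemma 2(3) and Pinsker's inequality.

The difficulty in part 2 is that $B$ may become singular as traders lose their wealth. We work with $\mathcal L_\delta$ and use an entropy inequality to control the error that this introduces.

By (7), $\sum_{t<T}v(w^t)\cdot\Delta\log w^t\le H(w^0)$. By (5), each summand has conditional mean
$$\varepsilon\big(\langle u,Au\rangle-\tfrac\varepsilon2\operatorname{tr}B+r\big).$$
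Here $A$ and $B$ may be evaluated at $w^t$ rather than at $v(w^t)$, because $w-v(w)\to0$ as $|u|+\varepsilon\to0$. Lemma 2 and Proposition 1 now give
$$\varepsilon\sum_{t<T}\langle u_t,Au_t\rangle\le\varepsilon^2\sum_{t<T}\operatorname{tr}(AV)+\text{negligible}.\tag{10}$$

Fix $\delta>0$, and let $Q$ be either a constant operator or $A(w)$. Set $P(w)=\mathcal L_\delta^{-1}(Q)$, which is smooth in $w$, and consider $f(w)=\langle y,Py\rangle$. Then
$$|f|=O(H),\qquad\partial_if=2\langle s_i,Py\rangle+O(|y|^2),\qquad\partial_{ij}f=2\langle s_i,Ps_j\rangle+O(|y|).$$
Since $\Delta w_i=\varepsilon w_iz_i^\varepsilon$, we have $\Delta f=O(\varepsilon(|u|+\varepsilon))$. A second-order expansion, together with Lemma 1, gives
$$\mathbb E\Delta f=-2\varepsilon\langle Bu,PAu\rangle+\varepsilon^2\operatorname{tr}(PB^2)+\varepsilon r.$$
Put $R_Q=2\delta\langle Au,PAu\rangle$. The definition of $P$ gives $2\langle Bu,PAu\rangle=\langle u,Qu\rangle-R_Q$. Self-adjointness gives $\operatorname{tr}(PB^2)=\operatorname{tr}(QV_\delta)$. Summing and applying Lemma 2, we obtain
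$$\varepsilon\sum_{t<T}\big(\langle u_t,Qu_t\rangle-R_Q\big)\approx\varepsilon^2\sum_{t<T}\operatorname{tr}(QV_\delta).\tag{11}$$

It remains to bound $R_Q$. Let $\tilde u=A^{1/2}u$ and $\tilde Q=A^{-1/2}QA^{-1/2}$. By (2),
$$R_Q=\sum_{k,l}\frac{2\delta\,\tilde Q_{kl}\,\tilde u_k\tilde u_l}{b_k+b_l+2\delta},\qquad R_A=\sum_k\frac{\delta\,\tilde u_k^2}{b_k+\delta}.$$
Since $b_k+b_l+2\delta\ge2\sqrt{(b_k+\delta)(b_l+\delta)}$, the Cauchy–Schwarz inequality gives $|R_Q|\le CR_A$, with $C$ independent of $\delta$. Comparing (10) with the case $Q=A$ of (11) shows that
$$\varepsilon\sum_{t<T}R_A\le C\delta\varepsilon^2T+\text{negligible}.$$
By (11), the two sides of part 2 therefore differ by at most $C\delta\varepsilon^2T$ plus a negligible process, again with $C$ independent of $\delta$. As $\delta$ is arbitrary, part 2 follows.

For part 3, sum (5) with weights $\alpha_i$. The terms $\langle s_i,u\rangle$ cancel. The martingale part and the remainders are negligible by Lemma 2. Finally, apply part 2 with $Q=\sum_i\alpha_iA_i$. □

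We call (9) the *selection equation*. Taking $Q=I$ in part 2 shows that the long-run error is $O(\varepsilon)$ in every market covered by the theorem. For two binary Kelly traders with a common fraction and beliefs on opposite sides of $p^*$, the set $W$ is a single point, and part 1 gives the time-average form of the conjecture of KPSS.

### When the Wisest Crowd Wins

Call a market *aligned* if $\sum_i\alpha_iA_i$ is a multiple of the identity for every $\alpha\in N$. Every regular binary market is aligned, since $U$ is then one-dimensional. By (1), so is every market of Kelly traders and every market of CRRA traders, whatever their coefficients and the number of outcomes.

Let $a_i=\operatorname{tr}A_i/(K-1)$. In an aligned market, Proposition 1 gives
$$\operatorname{tr}V(v)=\frac{h\cdot v}{2\,a\cdot v}\qquad\text{for }v\in W.$$
For a set $S$ of traders, let $L(S)$ be the minimum of this ratio over balanced $v$ supported on $S$, or $\infty$ if there is no such $v$. Let $L^*=\min_SL(S)$, and let $W^*$ be the set of balanced distributions that attain $L^*$.

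**Theorem 2.** *Consider an aligned regular market with $W\neq\emptyset$.*

1. *If only the traders in $S$ take part and $L(S)<\infty$, then $\mathrm{Err}_T/\varepsilon\rightsquigarrow L(S)$. If $L(S)=\infty$, their error is bounded away from zero as $\varepsilon\to0$.*
2. *If all traders take part, then $\mathrm{Err}_T/\varepsilon\rightsquigarrow L^*$. For each $\delta>0$, the fraction of periods in which wealth is farther than $\delta$ from $W^*$ is $\rightsquigarrow0$.*
3. *Suppose that $W^*=\{v^*\}$ and that the vectors $s_i$ with $v_i^*>0$ span $U$. Then for small $\varepsilon$, almost surely, these traders keep a time-averaged wealth bounded away from zero. Every other trader $j$ vanishes exponentially, with $\log w_j^T/(\varepsilon^2T)\rightsquigarrow-\rho_j$ for some $\rho_j>0$.*

*Proof.* We begin with part 2. Let $\Phi_T=\frac1T\sum_{t<T}\operatorname{tr}V(w^t)$, so that $\mathrm{Err}_T/\varepsilon-\Phi_T\rightsquigarrow0$. Apply (9) to a basis of $N$ and use alignment. Uniformly over $\alpha$ in a bounded subset of $N$,
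$$\frac{\alpha\cdot\log w^T}{\varepsilon^2T}-\Big[(a\cdot\alpha)\Phi_T-\frac{h\cdot\alpha}2\Big]\rightsquigarrow0.\tag{12}$$
For $\alpha=v\in W$, the bracket equals $(a\cdot v)(\Phi_T-\operatorname{tr}V(v))$.

First take $v\in W^*$. Since $\log w_i^T\le0$, we get $\max(\Phi_T-L^*,0)\rightsquigarrow0$. Next take $v=v(w^T)$, for which
$$0\le-v\cdot\log w^T\le H(w^T)+\log n.\tag{13}$$
Lemma 2 and (12) give $\Phi_T-\operatorname{tr}V(v(w^T))\rightsquigarrow0$. But $\operatorname{tr}V(v(w^T))\ge L^*$, so both terms are $\rightsquigarrow L^*$. By compactness, $\operatorname{dist}(v(w^T),W^*)\rightsquigarrow0$. Together with Lemma 2(3) and Pinsker's inequality, this proves part 2.

When $L(S)<\infty$, part 1 is part 2 applied to the sub-market. When $L(S)=\infty$, $|y|$ is bounded away from zero on distributions supported on $S$, and (3) applies.

For part 3, let $S^*$ be the support of $v^*$. If $i\in S^*$, then eventually $v_i(w^T)\ge v_i^*/2$, so (13) gives $\log w_i^T/(\varepsilon^2T)\rightsquigarrow0$. By part 2, her time-averaged wealth is $\rightsquigarrow v_i^*$.

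If $j\notin S^*$, choose $\alpha\in N$ supported on $S^*\cup\{j\}$ with $\alpha_j=1$. Then (12) gives the stated limit, with
$$\rho_j=h\cdot\alpha/2-(a\cdot\alpha)L^*.$$
For small $\theta>0$, the vector $v^*+\theta\alpha$ is a positive multiple of a balanced distribution other than $v^*$. Its ratio exceeds $L^*$, which means that $\rho_j>0$. □

In a binary market where nobody holds the correct belief, each vertex of $W$ pairs a pessimist with an optimist, with wealth inversely proportional to $|d_i(p^*)|$. Barring ties, the survivors at small stakes are therefore the pair $p_i<p^*<p_j$ that minimizes
$$\frac{|d_i|+|d_j|}{|d_i'/d_i|+|d_j'/d_j|},$$
evaluated at $p^*$. Half of this minimum is $L^*$. Selection favors traders whose positions are small at the correct price and respond sharply when the price moves.

KPSS simulate Kelly traders with beliefs $0.3$, $0.5$, and $0.8$, a common fraction $0.01$, and $p^*=0.6$. They report that all three survive. By Theorem 2, the first trader vanishes for every sufficiently small fraction, with $\rho=5/24$. At $\varepsilon=0.01$, this leading-order rate amounts to a factor of only about eight over their $10^5$ periods. This suggests that the observed coexistence is a slow transient.

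## Kelly and CRRA Traders Together

By (1), a CRRA trader gains equally from mispricing in every direction. A Kelly trader gains more from mispricing of the outcomes whose probability she overestimates. We now show what this difference can do.

For $x\in U$ with $1+x>0$, and $c,\theta>0$, the *pair* $(x,c,\theta)$ consists of two traders. One is a Kelly trader with belief $p^*(1+x)$ and coefficient $c$. The other is a CRRA trader with belief proportional to $p^*e^{-x/\theta}$ and coefficient $\theta c$. By (1), their vectors $s_i$ are $cx$ and $-cx$, and their operators $A_i$ are $c(I+M_x)$ and $\theta cI$.

If a market consists of pairs with linearly independent vectors $x$, then wealth is balanced exactly when partners are equally wealthy.

### Harmful Entry

**Theorem 3.** *For every $R>1$, there are a three-outcome market, consisting of an incumbent pair and an entrant pair, and constants $L_2>RL_1>0$, with the following properties.*

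1. *With the incumbents alone, $\mathrm{Err}_T/\varepsilon\rightsquigarrow L_1$.*
2. *With all four traders, the time-averaged wealth of the incumbents is $\rightsquigarrow0$, and $\mathrm{Err}_T/\varepsilon\rightsquigarrow L_2$.*

*Proof.* Fix $\theta<1/(6R)$. For small $\lambda>0$, let
$$p^*=\Big(\lambda,\tfrac{1-\lambda}2,\tfrac{1-\lambda}2\Big),\quad q_1=\Big(\theta\lambda,\tfrac{3(1-\theta\lambda)}4,\tfrac{1-\theta\lambda}4\Big),\quad q_2=\Big(\theta\lambda,\tfrac{1-\theta\lambda}2,\tfrac{1-\theta\lambda}2\Big).$$
Put $x_j=q_j/p^*-1$. The incumbents are the pair $(x_1,c_1,\theta)$ and the entrants are the pair $(x_2,c_2,\theta)$, where $c_1|x_1|^2=3$ and $c_2|x_2|^2=1$.

Let $D_j=(1+\theta)I+M_{x_j}$, so that $\langle u,D_ju\rangle=\theta|u|^2+\sum_kq_j(k)u(k)^2$. We use the orthonormal basis
$$e_1=\frac{(1-\lambda,-\lambda,-\lambda)}{\sqrt{\lambda(1-\lambda)}},\qquad e_2=\frac{(0,1,-1)}{\sqrt{1-\lambda}}.$$
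As $\lambda\to0$, both matrices $D_j$ tend to $\operatorname{diag}(2\theta,1+\theta)$, and the coordinates of $x_1$ tend to $(0,\frac12)$. The vector $x_2$ is a nonzero multiple of $e_1$.

Let $v^j$ be the balanced distribution in which pair $j$ holds all wealth, and let $L_j=\operatorname{tr}V(v^j)$. Proposition 1(3), with $g_j=D_j^{-1}x_j$, gives
$$L_j=c_j|x_j|^2\,\frac{|g_j|^2}{\langle g_j,D_jg_j\rangle}.$$
Hence $L_1\to3/(1+\theta)$ and $L_2\to1/(2\theta)$. Fix $\lambda$ so small that $L_2>RL_1$ and $2D_2-D_1$ is positive definite. Part 1 follows from Theorem 1, since the incumbents alone have only one balanced distribution.

In the full market, let $\bar V_T$ be the time average of $V(w^t)$, and let $\ell_j^T$ be the logarithm of the product of the two wealths in pair $j$. By (9),
$$\frac{\ell_j^T}{c_j\varepsilon^2T}-\big(\operatorname{tr}(D_j\bar V_T)-c_j|x_j|^2\big)\rightsquigarrow0.$$
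Since $\ell_2^T\le0$, for small $\varepsilon$ we eventually have $\operatorname{tr}(D_2\bar V_T)\le5/4$. As $\bar V_T$ is positive semidefinite, $\operatorname{tr}(D_1\bar V_T)\le5/2<3$. Hence $\ell_1^T\to-\infty$ almost surely.

By Theorem 1(1), partners have nearly equal wealth in most periods. For each $\delta>0$, the fraction of periods in which $w^t$ is farther than $\delta$ from $v^2$ is therefore $\rightsquigarrow0$. Theorem 1(2) and the continuity of $V$ complete the proof. □

The entrants prevail however little wealth they start with. The example also extends to every $K\ge3$, since splitting an outcome in the same proportions in $p^*$ and in all beliefs changes neither returns nor errors.

### Arbitrary Games

Let $\varphi_1,\dots,\varphi_m\in U$ be linearly independent and of equal norm. For small $\mu>0$, consider the market of the $m$ pairs $(\mu\varphi_j,1,1)$. Let $\pi_j$ be the total wealth of pair $j$, and let $\hat\pi_j$ be twice the geometric mean of its two wealths. Then $0\le\pi_j-\hat\pi_j=O(\sqrt H)$. Define
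$$\Gamma_{jl}=\mathbb E[\varphi_j\varphi_l^2],\qquad\tau_T=\mu^3\varepsilon^2T/4.$$

**Proposition 2.** *For every $\beta>0$ and all sufficiently small $\mu$, each pair $j$ and each outcome $k$ satisfy*
$$\Big|\log\frac{\hat\pi_j^T}{\hat\pi_j^0}-\frac{\mu^3\varepsilon^2}4\sum_{t<T}\big[(\Gamma\pi^t)_j-\pi^t\cdot\Gamma\pi^t\big]\Big|\le\beta\tau_T+\text{negligible},\tag{14}$$
$$\Big|\varepsilon\sum_{t<T}u_t(k)^2-\frac{\mu^2\varepsilon^2}2\sum_{t<T}\sum_l\pi_l^t\varphi_l(k)^2\Big|\le\beta\mu^2\varepsilon^2T+\text{negligible}.\tag{15}$$

*Proof.* On $W$ we have $A=I+O(\mu)$ and $B=\mu^2\sum_l\pi_l\,\varphi_l\otimes\varphi_l$. By Proposition 1, uniformly on $W$ as $\mu\to0$,
$$V=\frac{\mu^2}2\Big(\sum_l\pi_l\,\varphi_l\otimes\varphi_l+o(1)\Big).$$
The mean fitness of the two members of pair $j$ is
$$\operatorname{tr}V-\frac{\mu^2}2|\varphi_j|^2+\frac\mu2\operatorname{tr}(M_{\varphi_j}V).$$
The first two terms do not depend on $j$, and the last equals $\frac{\mu^3}4((\Gamma\pi)_j+o(1))$. Since wealth-weighted fitness is zero, the mean fitness of pair $j$ equals
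$$\frac{\mu^3}4\big((\Gamma\pi)_j-\pi\cdot\Gamma\pi+o(1)\big).$$

For small $\mu$, these expressions are accurate on $W$ to within half of the required tolerances. By continuity, they are accurate to within the full tolerances whenever $H\le\delta$, for some $\delta>0$. The other periods make a negligible contribution by Lemma 2(3). Parts 3 and 2 of Theorem 1 now give (14) and (15), respectively. □

The *replicator dynamics* of an $m\times m$ payoff matrix $G$ are $\dot\pi_j=\pi_j[(G\pi)_j-\pi\cdot G\pi]$.

**Theorem 4.** *Let $G$ be any $m\times m$ matrix, and let $\bar\tau,\gamma>0$. There are a market of $m$ Kelly–CRRA pairs on $2m+1$ outcomes and a constant $\nu>0$ with the following property. For all small $\varepsilon$ and every balanced initial wealth, with probability at least $1-\gamma$,*
$$|\pi^T-\pi(\nu\varepsilon^2T)|\le\gamma\quad\text{whenever }\nu\varepsilon^2T\le\bar\tau,$$
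*where $\pi(\cdot)$ solves the replicator dynamics of $G$ from $\pi^0$.*

*Proof.* Adding a constant to a column of $G$ leaves the dynamics unchanged, so assume that $G_{jj}=0$. Let the outcomes $0,\pm1,\dots,\pm m$ be equally likely. For $\delta>0$, define
$$\chi_j(\pm l)=\pm\mathbf 1\{j=l\}+\delta G_{jl},\qquad\chi_j(0)=-2\delta\sum_lG_{jl}.$$
These vectors lie in $U$, and they are linearly independent because their odd parts are. Direct computation gives
$$|\chi_j|^2=2/K+O(\delta^2),\qquad\mathbb E[\chi_j\chi_l^2]=2\delta G_{jl}/K+O(\delta^3).$$
With $\varphi_j=\chi_j/|\chi_j|$, we obtain $\Gamma=\delta\sqrt{K/2}\,(G+O(\delta^2))$.

Apply Proposition 2 with $\beta=\delta^2$, and set $\nu=\delta\sqrt{K/2}\,\mu^3/4$. On the horizon $\nu\varepsilon^2T\le\bar\tau$, every negligible process, including $H(w^T)$, is uniformly small with probability tending to one as $\varepsilon\to0$. Hence, for small $\varepsilon$ and with probability at least $1-\gamma$, throughout the horizon we have $|\pi^T-\hat\pi^T|\le\delta$ and
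$$\log\hat\pi_j^T=\log\pi_j^0+\nu\varepsilon^2\sum_{t<T}\big[(G\hat\pi^t)_j-\hat\pi^t\cdot G\hat\pi^t\big]+O(\delta).$$
The implied constant depends only on $G$ and $\bar\tau$.

The replicator solution satisfies the same equation with error $O(\nu\varepsilon^2)$. The bracket is a Lipschitz function of $\log\hat\pi$ on $(-\infty,0]^m$. By Gronwall's inequality, the two paths differ by $O(\delta)$. Choosing $\delta$ small completes the proof. □

Replicator dynamics can have several stable equilibria, limit cycles, and chaotic orbits (Hofbauer and Sigmund 1998). Any finite stretch of such an orbit in the interior of the simplex can thus be reproduced by traders with fixed beliefs who bet on independent draws of a single event.

### Markets That Never Settle

The selection equation also yields conclusions about the entire future at a fixed stake.

**Theorem 5.** *There is a market of three Kelly–CRRA pairs on four equally likely outcomes with the following property. Start from any balanced wealth with $\pi_1^0\pi_2^0\pi_3^0\le1/100$. With probability tending to one as $\varepsilon\to0$,*

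1. *the time-averaged wealth distribution does not converge as $T\to\infty$, and*
2. *for some outcome $k$, the mean squared mispricing $\frac1T\sum_{t<T}u_t(k)^2$ does not converge.*

*Proof.* Take
$$\varphi_1=(2,-2,-1,1),\qquad\varphi_2=(-1,2,-2,1),\qquad\varphi_3=(-2,-1,2,1).$$
These vectors are linearly independent, have mean zero, and have equal norms. They give
$$\Gamma=\frac34\begin{pmatrix}0&-3&1\\1&0&-3\\-3&1&0\end{pmatrix}.$$
This is a rock–paper–scissors game. Its only symmetric equilibrium is $\pi^\circ=(\frac13,\frac13,\frac13)$, and
$$\sum_j\big[(\Gamma\pi)_j-\pi\cdot\Gamma\pi\big]=-\frac94\sum_j\Big(\pi_j-\frac13\Big)^2.$$
Let $-b<0$ be the maximum of this expression over $\pi_1\pi_2\pi_3\le1/30$. Let $\omega>0$ be a small absolute constant, chosen below, and apply Proposition 2 with $\beta=\min(b/8,\omega/4)$. Fix $\delta$ so small that $H\le\delta$ implies $\pi_j-\hat\pi_j\le\min(\omega,1/300)$ for all $j$.

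We first show that $\Lambda_T=\sum_j\log\hat\pi_j^T$ decreases linearly. Suppose that $\Lambda_t\le\log(1/50)$ for all $t<T$. Then $\pi_1^t\pi_2^t\pi_3^t\le1/30$ in each of these periods with $H\le\delta$. Summing (14) over $j$ gives
$$\Lambda_T\le\Lambda_0-(b-3\beta)\tau_T+Z_T,$$
where $Z$ is a fixed negligible process that includes the contribution of $J_T(\delta)$. With probability tending to one, $Z_T\le\log2+\beta\tau_T$ for all $T$. On that event, induction yields
$$\Lambda_T\le\log(1/50)-b\tau_T/2\quad\text{for all }T.\tag{16}$$

Let $\bar\pi^T$ be the time average of $\pi^t$. We claim that, almost surely on this event, some coordinate of $\bar\pi^T$ has upper and lower limits more than $\omega$ apart. Suppose not, and let $\bar\pi$ be a limit point. For small $\varepsilon$, (14) implies that for all large $T$ and all $j,l$,
$$\Big|\frac{\log\hat\pi_j^T-\log\hat\pi_l^T}{\tau_T}-(\Gamma\bar\pi)_j+(\Gamma\bar\pi)_l\Big|\le C\omega,\tag{17}$$
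where $C$ is an absolute constant.

If $\bar\pi_j>3\omega$, then $\hat\pi_j^T\ge\omega$ infinitely often. Otherwise $\pi_j^t\le2\omega$ in all late periods with $H\le\delta$, while the remaining periods have frequency at most $\omega$. Along the times with $\hat\pi_j^T\ge\omega$, we have $\log\hat\pi_j^T/\tau_T\to0$. Since $\log\hat\pi_l^T\le0$, (17) gives $(\Gamma\bar\pi)_j\ge(\Gamma\bar\pi)_l-C\omega$ for every $l$.

Thus every strategy with weight above $3\omega$ in $\bar\pi$ is within $C\omega$ of a best response. By compactness, any such $\bar\pi$ approaches $\pi^\circ$ as $\omega\to0$, and at $\pi^\circ$ all three payoffs are equal. Choose $\omega<1/9$ so small that the payoff differences at any such $\bar\pi$, increased by $C\omega$, are below $b/8$.

Now take $j$ with $\bar\pi_j\ge1/3$. Along the times with $\hat\pi_j^T\ge\omega$, (17) gives $\liminf\Lambda_T/\tau_T\ge-b/4$. This contradicts (16), and proves the claim and part 1.

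Finally, for $k=1,2,3$, the sum $\sum_l\pi_l\varphi_l(k)^2$ equals $4-3\pi_2$, $4-3\pi_3$, and $4-3\pi_1$, respectively. Take the outcome $k$ that corresponds to an oscillating coordinate $j$. By (15), its mean squared mispricing, divided by $\varepsilon\mu^2$, is eventually within $2\beta$ of $(4-3\bar\pi_j^T)/2$. The upper and lower limits therefore differ by at least $3\omega/2-4\beta>0$. □

## Discussion

In a regular market that can support the correct price, small stakes always keep the long-run error of the order of the stake. Whether selection also finds the best available crowd depends on the market. It does for a binary event, and it does within either of the two standard families of strategies. Across those families, with three or more outcomes, it can replace an accurate crowd with a much noisier one. With four outcomes, the long-run averages that a simulation would try to estimate need not exist.

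The results have limits. They concern small stakes, and we give no explicit threshold for how small. They do not cover markets in which no distribution of wealth supports the correct price. The examples use partners whose bets cancel exactly at the true probabilities, so they show what is possible rather than what is typical.

It would be useful to know how often harmful entry and persistent cycles occur in randomly drawn populations, and whether three outcomes already permit non-convergence. There is also a question of design. A binary question that is traded with its own budget falls under Theorem 2. We do not know whether any trading rule preserves that guarantee when traders with different strategies use one budget across many outcomes.
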